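# How Much Information Is Lost by Ranking a Sample?

Claude

*Autonomous unpublished manuscript*

## Abstract

Rank-based information estimators rely on the invariance of mutual information under monotone transformations of the coordinates. Ranking a finite sample is not invertible, however, and we determine how much information it destroys. If the copula has finite weighted Fisher information, the total loss over all $n$ observations converges to one half of the log-determinant of an explicit operator. Otherwise it diverges. A truncated determinant describes the divergence for standard copula families: the loss has order $\log\log n$ for Gaussian copulas, where we compute it up to $o(1)$, and order $\log n$ under tail dependence. For Hölder densities of exponent $\beta<1$ that are bounded below, the worst loss has order $n^{(1-\beta)/(1+\beta)}$. For Rényi information of order $\alpha<1$, in contrast, the loss is generally linear in $n$, and we find its slope.

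## 1 Introduction

Mutual information does not depend on the marginals, which suggests discarding them before estimating it. Póczos, Kirshner and Szepesvári (2010) built their estimator REGO on this idea. It replaces the data by ranks and then applies an entropy estimator, and they recommend the first step for information estimation in general.

Their justification is an identity between populations. It leaves open how much of the information in a *sample* survives ranking. The $d$ columns of a sample of size $n$ share $nI$ nats, where $I$ is the mutual information of one observation. The $d$ rank vectors share a smaller amount, $nI-\Delta_n$. Classical results give $\Delta_n=o(n)$. We obtain the following.

| Copula density | Loss $\Delta_n$ |
|---|---|
| Finite weighted Fisher information $J$ | at most $J$, and equal to $\frac12\log\det F+o(1)$ |
| $J=\infty$ | tends to infinity |
| Gaussian, correlation matrix $\Sigma$ | $\frac12(\operatorname{tr}\Sigma^{-1}-d)\log\log n+\text{explicit constant}+o(1)$ |
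| Tame (Section 4.2) and tail dependent | order $\log n$, with an explicit constant for the Clayton family |
| $\beta$-Hölder and bounded below, worst case | order $n^{(1-\beta)/(1+\beta)}$ |

Here $F$ is the Fisher information operator for the marginals. Thus the ranks of an arbitrarily large sample from a regular copula retain all but finitely many nats. We also show that this fails, already at first order, for the Rényi information that REGO estimates.

Section 2 defines the problem and reviews earlier work. Section 3 introduces the decomposition behind the proofs, and Section 4 contains the theorems. We evaluate the loss for standard families in Section 5, give two applications in Section 6, and close in Section 7.

## 2 Problem Setup

Consider a random vector in $\mathbb R^d$, $d\ge2$, with continuous marginals. Applying to each coordinate its own distribution function gives a vector $\mathbf Z$ with uniform marginals. We assume that $\mathbf Z$ has a density $c$, so the mutual information is $I=\int c\log c$.

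Let $\mathbf Z_1,\dots,\mathbf Z_n$ be independent copies of $\mathbf Z$, and let $R$ list the rank vectors of the $d$ columns $(Z_{1j},\dots,Z_{nj})$. Write $P$ for the law of the sample, $P_0$ for Lebesgue measure, and $f=\prod_tc(\mathbf Z_t)$ for $dP/dP_0$. Each rank vector is uniformly distributed, so their mutual information $I(R)$ is the Kullback–Leibler divergence between the laws of $R$ under $P$ and $P_0$. By the chain rule,
$$nI=I(R)+\Delta_n,\qquad \Delta_n=\mathbb E\log\frac{f}{\mathbb E_0[f\mid R]}.\tag1$$

Suppose that $\sqrt c$ has a weak derivative in $z_j$ that is square integrable on each slab $\varepsilon\le z_j\le1-\varepsilon$. Put
$$s_j=\frac{2\,\partial_j\sqrt c}{\sqrt c},\qquad i_j(u)=\mathbb E[s_j(\mathbf Z)^2\mid Z_j=u],\qquad J_j=\int_0^1u(1-u)\,i_j(u)\,du .$$
If there is no such derivative, put $J_j=\infty$. Let $J=\sum_jJ_j$. Differentiating the constant marginal density gives $\mathbb E[s_j\mid Z_j]=0$. Hence, **given column $j$, the scores $s_j(\mathbf Z_t)$ are independent and centered.**

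Let $L$ be the space of mean-zero functions in $L^2(0,1)$. We always write $H(u)=\int_0^uh$, and similarly $H_j$ for $h_j$. For $h\in L^d$ define
$$Mh=\sum_jh_j(z_j),\qquad Ah=Mh+\sum_js_j(z)H_j(z_j),\qquad F=A^*A .$$
The function $Ah$ is the score obtained by perturbing the marginals in direction $h$ with the copula held fixed (Bickel et al., 1993; Segers et al., 2014). The operator $A:L^d\to L^2(c)$ is bounded if $J<\infty$, since $H(u)^2\le u(1-u)\|h\|^2$. By Hardy's inequality it is also bounded if the functions $u^2(1-u)^2i_j(u)$ are bounded.

For a finite-dimensional product subspace $W=W_1\times\dots\times W_d$ of $L^d$, let $F_W$ be the compression of $F$ to $W$, and put
$$D(W)=\tfrac12\log\det F_W .$$
In infinite dimension, $D(W)$ is the supremum over finite-dimensional product subspaces of $W$. For $V\subset L$ we abbreviate $D(V^d)$ and $F_{V^d}$ to $D(V)$ and $F_V$. By $\frac12\log\det F$ we mean $D(L)$.

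Two lines of work are closest to ours. The first studies rank tests under fixed alternatives. Hájek (1974) proved that ranks attain the best Bahadur slope in the two-sample problem, and Groeneboom et al. (1976) treated independence. These results, like the large deviation principle for permutations (Kenyon et al., 2020), concern the term of order $n$ in (1). The second studies the entropy of permutations sampled from a bivariate copula. Maga (2026) showed that it is asymptotic to $n\log n$ when there is a density, and Li and Maga (2026) proved that it is monotone in $n$.

A different question is how much Fisher information the ranks carry about a copula parameter (Hoff et al., 2014). Error bounds for rank-based information estimators are given by Pál et al. (2010). We know of no earlier determination of the size of $\Delta_n$.

## 3 The Decomposition

Ranking discards the order statistics. We split them into a coarse part, which carries almost all of the loss, and a fine part.

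### 3.1 Step 1: Knots and Blocks

Let $N=n+1=m_1+\dots+m_K$, with integers $m_k\ge2$. Put $p_k=m_k/N$, $\tau_k=p_1+\dots+p_k$ and $m_*=\min_km_k$.

The *knot* $q_{jk}$ is the order statistic of rank $N\tau_k$ in column $j$, with $q_{j0}=0$ and $q_{jK}=1$. The *block* $(q_{j,k-1},q_{jk})$ has length $b_{jk}$ and contains $m_k-1$ points. Their ordered relative positions form a vector $\omega_{jk}$. Let $\hat Z_{tj}$ be the image of $Z_{tj}$ under the piecewise linear map that sends each $q_{jk}$ to $\tau_k$. The array $\hat Z$ is equivalent to $(R,\omega)$.

Let $V\subset L$ consist of the step functions on the grid $(\tau_k)$, and let $\nu=d(K-1)$ be the dimension of $V^d$. Write $h_{jk}$ for the value of $h_j$ on cell $k$. Define $\theta\in V^d$ by $\theta_{jk}=\sqrt N(b_{jk}/p_k-1)$. Then
$$Z_{tj}=\hat Z_{tj}+N^{-1/2}\int_0^{\hat Z_{tj}}\theta_j .\tag2$$

**Rationale** Under $P_0$, the variables $R$, $\theta_j$ and $\omega_{jk}$ are all independent. The block lengths are Dirichlet distributed, so $\theta$ has density
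$$\pi(\theta)\propto\prod_{j,k}\bigl(1+\theta_{jk}/\sqrt N\bigr)^{m_k-1}.$$
Under $P$, its conditional density given $\hat Z$ is proportional to $e^{\Lambda}$, where $\Lambda=\log(\pi f)$ is viewed as a function of $\theta$ through (2). Recovering the knots is therefore a finite-dimensional Bayesian problem.

### 3.2 Step 2: Splitting the Loss

For a group $\xi$ of these independent variables, let $\mathbb E_\xi$ integrate over $\xi$ alone under $P_0$. Put $\operatorname{Ent}_\xi f=\mathbb E_\xi[f\log(f/\mathbb E_\xi f)]$. The quantity $\mathbb E_0\operatorname{Ent}_\xi f$ is increasing in the group $\xi$ by the chain rule, and subadditive by tensorization (Ledoux, 2001). Since $\Delta_n=\mathbb E_0\operatorname{Ent}_{\theta,\omega}f$,
$$\Psi_n\le\Delta_n\le\Psi_n+\sum_{j,k}e_{jk},\qquad \Psi_n=\mathbb E_0\operatorname{Ent}_\theta f,\quad e_{jk}=\mathbb E_0\operatorname{Ent}_{\omega_{jk}}f.\tag3$$
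Each column has the same law under $P$ and $P_0$, and $\log\pi$ is a sum over columns. With $\mathcal H$ denoting entropy, it follows that
$$\Psi_n=\mathrm{KL}(P_{\theta,\hat Z}\,\|\,\pi\otimes P_{\hat Z})=\mathcal H(\pi)-\mathcal H(\theta\mid\hat Z).\tag4$$

**Previous work** Log-determinants of Fisher information are familiar from Bayesian asymptotics (Clarke and Barron, 1990), and our upper bound on $\Psi_n$ is the inequality of Efroimovich (1979). For $e_{jk}$ we use a logarithmic Sobolev inequality on the simplex, of the kind studied by Stannat (2000). A different determinant, built from canonical correlations, governs the partition function of Gibbs permutations (Duan et al., 2026).

## 4 Theory

We first treat finite Fisher information, then singularities at the boundary, then rough densities, and finally Rényi information.

### 4.1 The limiting loss

**Theorem 1.** *Let $c$ be any copula density. If $J<\infty$, then $\Delta_n\le J$ for every $n$, and*
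$$I(R)=nI-\tfrac12\log\det F+o(1).$$
*If $J=\infty$, then $\Delta_n\to\infty$.*

The proof uses three lemmas. The first compares determinants. For a closed subspace $U\subset L$, let $w_U(u)$ be the squared norm of the projection of $1_{[0,u]}$ on $U$. Equivalently, $w_U=\sum H^2$, summed over an orthonormal basis of $U$. In particular $w_L(u)=u(1-u)$, and
$$w_L(u)-w_V(u)=(u-\tau_{k-1})(\tau_k-u)/p_k\quad\text{on cell }k.\tag5$$

**Lemma 1.** *Suppose that $A$ is bounded. Then*
$$\mathbb E[Ah\cdot Mh']=\langle h,h'\rangle,\tag6$$
*and $F\succeq\mathrm{Id}/d$. For product subspaces $U\subset W$ with $U$ finite-dimensional,*
$$0\le D(W)-D(U)\le\tfrac12\sum_j\int i_j\,(w_{W_j}-w_{U_j}).$$

*Proof.* The function $c\,(h_j+s_jH_j)=\partial_j(cH_j)$ is integrable. Hence $cH_j$ has limits at both ends of almost every line in direction $j$. These limits vanish by Fatou's lemma, because $|cH_j|$ has integral $|H_j(u)|$ over the slice $z_j=u$. So $h_j+s_jH_j$ is orthogonal to all functions of the other coordinates. Its conditional mean given $Z_j$ is $h_j$, which proves (6). As $\|Mh\|^2\le d\|h\|^2$, Cauchy–Schwarz gives $F\succeq\mathrm{Id}/d$.

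For the last claim it suffices to treat finite-dimensional $W$. Choose an orthonormal basis $(h^a)$ of $W\ominus U$ whose members each have one nonzero component. Let $G$ be the Gram matrix of the parts of the $Ah^a$ orthogonal to $AU$. Then $D(W)-D(U)=\frac12\log\det G$.

If $h^a$ lies in component $j$, then $G_{aa}\le1+\int i_j(H^a)^2$. Hadamard's inequality gives the upper bound. By (6), the functions $Mh^a$ are orthogonal to $AU$ and biorthogonal to the $Ah^a$. Their Gram matrix $G'$ therefore satisfies $G\succeq G'^{-1}$. It has unit diagonal, so $\det G'\le1$. □

The second lemma bounds the fine part.

**Lemma 2.** *Suppose that $s_j$ exists. Then, with $x$ running over the points inside the block,*
$$e_{jk}\le\frac1{m_k-1}\,\mathbb E\sum_x(x-q_{j,k-1})(q_{jk}-x)\,i_j(x).\tag7$$
*The first block also satisfies*
$$e_{j1}\le(1+\log m_1)\,\mathbb E\operatorname*{ess\,sup}_{u\le q_{j1}}u^2i_j(u),\tag8$$
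*and the symmetric bound holds for the last block.*

*Proof.* Gross (1975) proved $\operatorname{Ent}g^2\le2\,\mathbb E\|\nabla g\|^2$ for the standard Gaussian measure. A standard exponential variable is half the squared norm of a planar Gaussian vector. For independent exponentials $\xi_r$ we get
$$\operatorname{Ent}f\le\mathbb E\Bigl[f\sum_r\xi_r(\partial_{\xi_r}\log f)^2\Bigr].$$
Local Sobolev regularity of $\sqrt f$ on $\{\min_r\xi_r>0\}$ suffices, since the excluded set has codimension two in Gaussian space.

Represent the $m_k$ spacings of the block as $b_{jk}\xi_r/\sigma$, where $\sigma=\sum_r\xi_r$. We have $\partial_{\xi_r}\log f=\sum_xs_j\,\partial_{\xi_r}x$. Given column $j$, the cross terms in its square have mean zero under $P$. For the diagonal terms,
$$\sum_r\xi_r(\partial_{\xi_r}x)^2=(x-q_{j,k-1})(q_{jk}-x)/\sigma .$$
The variable $\sigma$ is independent of the sample, and $\mathbb E\sigma^{-1}=1/(m_k-1)$. This proves (7).

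For (8), write the ordered points of the first block as $x_a=q_{j1}\exp(-\sum_{r=a}^{m_1-1}\xi_r/r)$, with $\xi$ independent of $q_{j1}$. The same argument gives $e_{j1}\le\mathbb E\sum_r\xi_rr^{-2}\sum_{a\le r}x_a^2i_j(x_a)$, which implies (8). □

The third lemma bounds the coarse part.

**Lemma 3.** *Suppose that all $s_j$ exist, that $m_*\ge3$, and that $S=\nabla\Lambda(\theta)$ is square integrable. For any square integrable function $\hat\theta$ of $\hat Z$,*
$$-\tfrac12\log\det\mathbb E(\theta-\hat\theta)(\theta-\hat\theta)^T-\frac{\nu}{m_*-2}\ \le\ \Psi_n\ \le\ \tfrac12\log\det\mathbb E\,SS^T.$$

*Proof.* Let a density on $\mathbb R^\nu$ have second moment matrix $C$ and Fisher matrix $G$, with square root in $W^{1,2}$. Its entropy minus $\frac\nu2\log2\pi e$ is at most $\frac12\log\det C$. By the inequality of Stam (1959), after a linear change of variables, it is at least $-\frac12\log\det G$.

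By Fubini's theorem, the square root of the conditional density of $\theta$ is almost surely locally in $W^{1,2}$ on the open polytope $\{b_{jk}>0\}$. Since $\mathbb E\,b_{jk}^{-2}<\infty$, cutting off near the boundary shows that its extension by zero is in $W^{1,2}$. The same cutoff shows that integration by parts in $\theta$ produces no boundary terms.

By the Dirichlet moments, $\pi$ has covariance $\frac N{N+1}\mathrm{Id}$ and Fisher matrix at most $\frac{m_*}{m_*-2}\mathrm{Id}$. Apply the two entropy bounds to both terms of (4), and use the concavity of $\log\det$. □

*Proof of Theorem 1.* For $K=1$ we have $\Psi_n=0$, and (3) and (7) give $\Delta_n\le J$.

Now fix $K$ and take $m_k=N/K+O(1)$. Then $V$ converges to the space $V_K$ of mean-zero step functions on $K$ equal cells. We use orthonormal bases whose step values converge. Put $\mathbb G_n\varphi=n^{-1/2}\sum_t(\varphi(\mathbf Z_t)-\mathbb E\varphi)$. The representation of sample quantiles (Bahadur, 1966) gives
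$$\langle\theta,h\rangle=-\mathbb G_n(Mh)+o_P(1).\tag9$$

*Upper bound for $J<\infty$.* By (2),
$$\langle S,h\rangle=\sum_{j,k}\frac{(m_k-1)h_{jk}}{\sqrt N+\theta_{jk}}+N^{-1/2}\sum_{t,j}s_j(\mathbf Z_t)H_j(\hat Z_{tj}).\tag{10}$$
The first sum is $-\langle\theta,h\rangle+o_P(1)$ and has bounded fourth moments. So it differs from $\mathbb G_n(Mh)$ by $o(1)$ in $L^2$.

Each knot lies between two consecutive order statistics, of fixed ranks, of $Z_{2j},\dots,Z_{nj}$. Hence $\max_k|p_k/b_{jk}-1|\le\eta_n$ for some $\eta_n$ that is independent of $Z_{1j}$ and tends to zero in $L^2$. Consequently $|\hat Z_{1j}-Z_{1j}|\le\eta_n\min(Z_{1j},1-Z_{1j})$. Conditioning on column $j$, we see that replacing $\hat Z_{tj}$ by $Z_{tj}$ in (10) has mean square error at most $\|h_j\|_\infty^2J_j\,\mathbb E\eta_n^2$.

Thus $\langle S,h\rangle-\mathbb G_n(Ah)\to0$ in $L^2$, and $\mathbb E\,SS^T\to F_{V_K}$. By (5), (7) and dominated convergence, with dominating function $2Ku(1-u)i_j(u)$,
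$$\limsup_n\sum_{j,k}e_{jk}\le\varepsilon_K:=\sum_j\int i_j\,(w_L-w_{V_K}).$$
Lemma 3 gives $\limsup\Delta_n\le D(V_K)+\varepsilon_K$. As $K\to\infty$, we have $\varepsilon_K\to0$ by dominated convergence, and $D(V_K)\to D(L)$ by Lemma 1.

*Lower bound for $J<\infty$.* Let $\varphi$ be a vector of smooth functions on the closed cube. By (2), Taylor's formula and the law of large numbers,
$$T:=n^{-1/2}\sum_t\bigl(\varphi(\hat{\mathbf Z}_t)-\mathbb E\varphi(\mathbf Z)\bigr)=\mathbb G_n\varphi+B\theta+o_P(1),\qquad Bh=-\sum_j\mathbb E[H_j\,\partial_j\varphi].$$
By (9), $(\theta,T)$ converges in law to a Gaussian pair $(\theta',T')$ with $\mathbb E\|\theta'\|^2=\nu$. Also, $\pi$ converges to the standard Gaussian law. Since $T$ is a function of $\hat Z$, data processing and lower semicontinuity in (4) give
$$\liminf\Delta_n\ge-\tfrac12\log\det\operatorname{Cov}(\theta'\mid T').\tag{11}$$
No regularity of $c$ was used to obtain (11).

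If $J<\infty$, integration by parts gives $Bh=\mathbb E[\varphi\,Ah]$. Let $\varphi$ approach $(Ah^1,\dots,Ah^\nu)$ in $L^2(c)$, where $(h^a)$ is an orthonormal basis of $V_K^d$. Then $B$ and $\operatorname{Cov}\varphi$ both approach $F_{V_K}$. Moreover,
$$\operatorname{Cov}(\theta'\mid T')\preceq\operatorname{Cov}(\theta'-B^{-1}T')=B^{-1}(\operatorname{Cov}\varphi)B^{-T}.$$
Hence $\liminf\Delta_n\ge D(V_K)$ for every $K$, which proves the expansion.

*The case $J=\infty$.* Suppose that $\liminf\Delta_n<\infty$. We show that $J_1<\infty$; the other coordinates are treated alike. Put knots in column 1 only, and leave the other columns unchanged in $\hat Z$. Inequality (11) still holds, by the monotonicity noted in Section 3.2.

Take any smooth $\varphi$ with $\mathbb E\varphi\varphi^T\preceq\mathrm{Id}$. Separate from $\varphi$ its projection on the functions $h(z_1)$, $h\in V_K$, and use (9). This writes $T'$ as $B'\theta'$ plus independent Gaussian noise of covariance at most $\mathrm{Id}$, where $B'h=-\mathbb E\,\partial_1(\varphi H)$. So the right side of (11) is at least $\frac12\log(1+\|B'\|_{\rm HS}^2)$.

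Let $K\to\infty$, and use the basis $h^k=\sqrt2\cos\pi ku$ of $L$. The bound is uniform in $\varphi$, so the map $\varphi\mapsto(-\mathbb E\,\partial_1(\varphi H^k))_k$ on scalar functions extends to a Hilbert–Schmidt operator from $L^2(c)$ to $\ell^2$. Thus there are functions $g_k$ with $\sum_k\mathbb Eg_k^2<\infty$ such that $H^k\partial_1c=g_kc$ as distributions.

Since $H^1>0$ on $(0,1)$, we get $\partial_1c=sc$ with $s=g_1/H^1$, and $g_k=sH^k$. Therefore
$$\mathbb E[s^2Z_1(1-Z_1)]=\sum_k\mathbb Eg_k^2<\infty .$$
Differentiating $\sqrt{c+\varepsilon}$ and letting $\varepsilon\to0$ gives $2\,\partial_1\sqrt c=s\sqrt c$. Hence $J_1<\infty$. □

**Discussion** Every positive Lipschitz density on the closed cube has $J<\infty$. Gaussian and tail dependent copulas do not, because their scores grow too fast at the boundary. We turn to them next.

### 4.2 Singularities at the boundary

Let $\mathcal D_j=z_j(1-z_j)\partial_j$ be the derivative with respect to $\operatorname{logit}z_j$. Call $c$ *tame* if the following hold.

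- It is positive and $C^3$ on the open cube.
- The $\mathcal D$-derivatives of $\log c$ of orders one to three are bounded by a polynomial in $\sum_j|\operatorname{logit}z_j|$.
- The functions $u^2(1-u)^2i_j(u)$ are bounded.

Let $a_n$ be the largest essential supremum of the latter functions over $\{\min(u,1-u)\le n^{-1/2}\}$. Let $L_n$ consist of the members of $L$ that are constant on $(0,1/n)$ and constant on $(1-1/n,1)$.

**Theorem 2.** *For every tame copula density,*
$$\Delta_n=D(L_n)+O(a_n\log\log n)+o(1).$$

We now let the number of knots grow. Put $\ell=\log n$ and $m_1=m_K=\lceil\ell^\zeta\rceil$, where $\zeta$ is a large constant. Choose the other cells geometrically, with $p_k\asymp\ell^{-2}\min(\tau_{k-1},1-\tau_k)$. Then $K=O(\ell^3)$ and $\delta:=m_*^{-1/2}=O(\ell^{1-\zeta/2})$.

Write $x\lesssim y$ if $x\le C\ell^Cy$ for large $n$, with $C$ independent of $\zeta$. A quantity that is $\lesssim\delta$ tends to zero once $\zeta$ is large enough.

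**Lemma 4.** *Outside an event of probability $e^{-\Omega(\ell^2)}$, we have $\|\theta\|\le\ell^3$, $\max_{t,j}|\operatorname{logit}Z_{tj}|\le\ell^2$, and*
$$\sup_{\|\vartheta\|\le\ell^3}\|\nabla^2\Lambda(\vartheta)+F_V\|\lesssim\delta .$$

*Proof.* The bound on the logits is a union bound. The bound on $\theta$ follows from beta tail bounds, applied at level $\ell$ to each $\sqrt{p_k}\,\theta_{jk}=(Nb_{jk}-m_k)/\sqrt{m_k}$.

For bounded $h\in L^d$ put $\psi_h=\sum_{j,l}H_jH_l\,\partial_j\partial_l\log c$. We claim that
$$\langle Fh,h\rangle=\|h\|^2-\mathbb E\psi_h.\tag{12}$$
Let $g=\sum_js_jH_j$. By (6), the left side equals $\|h\|^2+\mathbb E[g\,Ah]$. Integration by parts gives
$$\mathbb E[g\,Ah]=-\sum_l\mathbb E[H_l\partial_lg]=-\mathbb E\psi_h-\sum_j\mathbb E[s_jH_jh_j],$$
and the last sum vanishes. Cutoffs in the logit coordinates justify this step, since $H_j(u)/(u(1-u))$ is bounded and $\operatorname{logit}Z_j$ has all moments.

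Fix a unit vector $h\in V^d$. Let $\mathbf Z_t(\vartheta)$ be given by (2) with $\vartheta$ in place of $\theta$. Then
$$-\nabla^2\Lambda(\vartheta)[h,h]=\sum_{j,k}\frac{m_k-1}{N}\,\frac{h_{jk}^2}{(1+\vartheta_{jk}/\sqrt N)^2}-\frac1N\sum_t\psi_h(\mathbf Z_t(\vartheta)).$$
If $\|\vartheta\|\le\ell^3$, then $|\vartheta_{jk}|/\sqrt N\le\ell^3\delta$. So the first sum is $1+O(\ell^3\delta)$. If also $\|\theta\|\le\ell^3$, the logits of $\mathbf Z_t(\vartheta)$ and $\mathbf Z_t$ differ by $O(\ell^3\delta)$, and so do those of $\hat{\mathbf Z}_t$. In the second sum the factors $H_j$ are to be evaluated at $\hat{\mathbf Z}_t$, and the Hessian of $\log c$ at $\mathbf Z_t(\vartheta)$.

Put $\rho(u)=1/\max(u(1-u),p_1)$ and $\bar\rho(z)=\sum_j\rho(z_j)$. We have $|h_{jk}|\le p_k^{-1/2}$ and $H_j(u)^2\le u(1-u)$. Hence $H_j(u)/(u(1-u))$ and its $\mathcal D$-derivative are $\lesssim\sqrt{\rho(u)}$ in absolute value.

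Where all logits are at most $2\ell^2$ in absolute value, tameness now gives $|\psi_h|\lesssim\bar\rho$. It also shows that moving all arguments in term $t$ to $\mathbf Z_t$ changes that term by $\lesssim\delta\bar\rho(\mathbf Z_t)$, uniformly in $\vartheta$.

Finally, $\mathbb E\bar\rho=O(\ell)$ and $\bar\rho\le dN\delta^2$. Restricting $\psi_h$ to logits in $[-\ell^2,\ell^2]$ changes its mean by $e^{-\Omega(\ell^2)}$. By Bernstein's inequality, the sample averages of $\bar\rho$ and $\psi_h$ are within $\lesssim\delta$ of their means, except with probability $e^{-\Omega(\ell^2)}$. Together with (12), this proves the estimate in direction $h$. Polarization over $O(\nu^2)$ directions gives the operator norm bound. □

*Proof of Theorem 2.* The fourth moments of $\theta$, $S$ and $\nabla^2\Lambda(\theta)$ are at most polynomial in $n$. The exceptional event of Lemma 4 is therefore negligible in the expectations below. Integration by parts gives $\mathbb E\,SS^T=-\mathbb E\nabla^2\Lambda(\theta)$, so $\|\mathbb E\,SS^T-F_V\|\lesssim\delta$.

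Let $\hat\theta=F_V^{-1}\nabla\Lambda(0)$ if this vector has norm at most $n^2$, and $\hat\theta=0$ otherwise. It is a function of $\hat Z$. On the good event,
$$\|S-\nabla\Lambda(0)+F_V\theta\|\lesssim\delta .$$
There $\|S\|\lesssim n$ by (10), so no truncation occurs. Thus $\theta-\hat\theta+F_V^{-1}S$ has $L^2$ norm $\lesssim\delta$. The second moment matrix of $\theta-\hat\theta$ is consequently within $\lesssim\delta$ of $F_V^{-1}$. The spectrum of $F_V$ lies in $[1/d,\|F\|]$, so Lemma 3 gives
$$\Psi_n=D(V)+o(1).$$

For an interior block, (7) and tameness give
$$e_{jk}\le C\,\mathbb E\bigl[b_{jk}^2/q_{j,k-1}^2+b_{jk}^2/(1-q_{jk})^2\bigr]=O(\ell^{-4}).$$
These terms sum to $o(1)$. By (8), the end blocks contribute $O(a_n\log\ell)+o(1)$, since $q_{j1}>n^{-1/2}$ has probability $e^{-\Omega(\sqrt n)}$ and $(1-q_{j1})^{-2}$ is bounded in $L^2$.

It remains to apply Lemma 1 to $V\subset L_n$. By (5), each interior cell contributes $O(\ell^{-4})$. On the first cell, $w_{L_n}(u)\le\min(u,nu^2)$, which contributes $O(a_n\log\ell)$. The last cell is symmetric. Now use (3). □

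### 4.3 Rough densities

For $0<\beta<1$, let $\mathcal C_\beta$ be the set of copula densities with $c\ge\frac12$ and $|c(z)-c(z')|\le\|z-z'\|^\beta$.

**Theorem 3.** $\ \sup_{c\in\mathcal C_\beta}\Delta_n\asymp n^{(1-\beta)/(1+\beta)}$.

*Proof.* Let $X^j$ be the order statistics of column $j$, and let $Y^j$ list the remaining coordinates in the same order. The argument for (3) gives
$$I(X^1;Y^1)\le\Delta_n\le\sum_jI(X^j;Y^j).$$
Drop the index $j$. Given $X=x$, the law $P_x$ of $Y$ is the product of the densities $c(x_t,\cdot)$. Use $K=\lceil n^{(1-\beta)/(1+\beta)}\rceil$ nearly equal blocks and put $\sigma=(nK)^{-1/2}$, so that $n\sigma^{2\beta}\asymp K$.

*Upper bound.* Round $(q_k-\tau_k)/\sigma$ to an integer $u_k$. For $N\tau_k\le t<N\tau_{k+1}$, let $\tilde X_t$ be $t/N+\sigma u_k$, clipped to $[0,1]$. Beta variances give $\mathbb E(X_t-\tilde X_t)^2=O(\sigma^2)$ and $\mathbb E(u_k-u_{k-1})^2=O(1)$. The second bound implies $\mathcal H(\tilde X)=O(K)$. Bounding the divergence of each factor by its $\chi^2$-divergence, we get
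$$I(X;Y)\le\mathcal H(\tilde X)+\mathbb E\,\mathrm{KL}(P_X\|P_{\tilde X})\le O(K)+2\sum_t\mathbb E|X_t-\tilde X_t|^{2\beta}=O(K).$$

*Lower bound.* Let $r=\lceil1/\sigma\rceil$. The density $c=1+\frac1{4\pi}r^{-\beta}\cos(2\pi rz_1)\cos(2\pi z_2)$ belongs to $\mathcal C_\beta$. Given the knots, the blocks are independent. So $I(X;Y)\ge I(X;Y\mid q)$ is at least a sum of $K$ block informations.

Restrict attention to one block, and let $X'$ be a conditionally independent copy of its points. Divergence dominates the squared Hellinger distance $\mathrm{Hel}^2$. By the triangle inequality, the block information is at least
$$\tfrac14\mathbb E\,\mathrm{Hel}^2(P_X,P_{X'})\ge\tfrac12\mathbb E(1-e^{-W/2}),$$
where
$$W=\sum_t\mathrm{Hel}^2\bigl(c(X_t,\cdot),c(X'_t,\cdot)\bigr)\asymp r^{-2\beta}\sum_t(\cos2\pi rX_t-\cos2\pi rX_t')^2 .$$
Since $r^{-2\beta}n/K\asymp1$, the variable $W$ is bounded. It therefore suffices to bound $\mathbb EW$ from below.

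With probability tending to one, the block length is within a factor two of $1/K$. Given such knots, and for $t$ in the middle third of the block, the centered variable $rX_t$ is uniformly asymptotically normal with variance of order one. So the conditional variance of $\cos2\pi rX_t$ is bounded below. Each block thus contributes a positive constant. □

### 4.4 Rényi information

For $0<\alpha<1$, let $\mathrm{KL}_\alpha(p\|q)=\frac1{\alpha-1}\log\int p^\alpha q^{1-\alpha}$. The target of REGO is $I_\alpha=\mathrm{KL}_\alpha(c\|1)$. Let $I_\alpha(R)$ be the same divergence between the laws of $R$ under $P$ and $P_0$. Define
$$I_\alpha^*=\inf_{g_1,\dots,g_d}\mathrm{KL}_\alpha(c\,\|\,g_1\otimes\dots\otimes g_d),$$
the infimum being over probability densities. This dependence measure was studied by Tomamichel and Hayashi (2018) and by Lapidoth and Pfister (2019).

**Theorem 4.** *For every copula density, $I_\alpha(R)/n\to I_\alpha^*$. Moreover, $I_\alpha^*<I_\alpha$ unless every one-dimensional marginal of $c^\alpha$ is constant.*

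*Proof.* The ranks are uniform under every product density. Data processing therefore gives $I_\alpha(R)\le nI_\alpha^*$.

For the converse, let $\Xi\mu$ be the image of a law $\mu$ on the cube under its marginal distribution functions. Applied to the empirical measure, $\Xi$ gives the empirical copula, which is a function of $R$. The map $\Xi$ is weakly continuous at every $\mu$ with atomless marginals.

We use Sanov's theorem and the contraction principle, which needs continuity only where the rate is finite (Dembo and Zeitouni, 1998, Theorems 6.2.10 and 4.2.1). Under $P$ and $P_0$, the empirical copula satisfies large deviation principles with lower semicontinuous rates
$$r(\kappa)=\inf_{\Xi\mu=\kappa}\mathrm{KL}(\mu\|c),\qquad r_0(\kappa)=\inf_{\Xi\mu=\kappa}\mathrm{KL}(\mu\|1).$$
For absolutely continuous $\mu$ we have $\mathrm{KL}(\mu\|1)\ge\mathrm{KL}(\mu\|\otimes_j\mu_j)=\mathrm{KL}(\Xi\mu\|1)$. Hence $r_0(\kappa)\ge\mathrm{KL}(\kappa\|1)$.

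Cover the compact space of laws by finitely many closed balls, on each of which both rates are at least the minimum of $1/\varepsilon$ and their central value minus $\varepsilon$. Hölder's inequality gives $\sum_{x\in B}P(x)^\alpha P_0(x)^{1-\alpha}\le P(B)^\alpha P_0(B)^{1-\alpha}$ for every set $B$ of rank arrays. Applying this to each ball and letting $\varepsilon\to0$, we obtain
$$(1-\alpha)\liminf\frac{I_\alpha(R)}n\ge\inf_\mu\bigl\{\alpha\,\mathrm{KL}(\mu\|c)+(1-\alpha)\,\mathrm{KL}(\mu\|\otimes_j\mu_j)\bigr\}.$$
By Jensen's inequality, the expression in braces is at least $(1-\alpha)\,\mathrm{KL}_\alpha(c\|\otimes_j\mu_j)\ge(1-\alpha)I^*_\alpha$.

Finally, let $v$ be a nonconstant marginal of $c^\alpha$. Optimizing the corresponding $g_j$ alone raises the integral from $\|v\|_1$ to $\|v\|_{1/\alpha}>\|v\|_1$. □

## 5 Standard Copula Families

### 5.1 Gaussian copulas

**Corollary 5.** *Let $c$ be the Gaussian copula with nonsingular correlation matrix $\Sigma$. Let $Q_k$ be the matrix with entries $(\Sigma^{-1})_{jl}\,(\Sigma_{jl})^{k-1}-\delta_{jl}$, where $0^0=1$. Then*
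$$\Delta_n=\frac12\sum_{1\le k\le2\log n}\log\det\Bigl(\mathrm{Id}+\frac{Q_k}k\Bigr)+o(1).$$

Each $Q_k$ has trace $\operatorname{tr}\Sigma^{-1}-d$. In particular, for $d=2$ and correlation $\varrho$, the difference $\Delta_n-\frac{\varrho^2}{1-\varrho^2}\log\log n$ converges.

*Proof.* Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Put $x_j=\Phi^{-1}(z_j)$ and $y=\Sigma^{-1}x$. Then
$$s_j=\frac{x_j-y_j}{\phi(x_j)},\qquad i_j=\frac{(\Sigma^{-1})_{jj}-1}{\phi(x_j)^2},\qquad\mathcal D_j=\frac{\Phi(1-\Phi)}{\phi}(x_j)\,\partial_{x_j}.$$
The bounds on Mills' ratio show that $c$ is tame, with $a_n=O(1/\log n)$. So $\Delta_n=D(L_n)+o(1)$.

Let $h$ be the normalized Hermite polynomial $\mathrm{He}_k(x_j)/\sqrt{k!}$ in component $j$. Then $H=-\mathrm{He}_{k-1}\phi/\sqrt{k!}$, and
$$\sqrt{k!}\,Ah=y_j\,\mathrm{He}_{k-1}(x_j)-\mathrm{He}_{k-1}'(x_j).$$
Since $\operatorname{Cov}(y_j,x_l)=\delta_{jl}$, this is the Wick product of $y_j$ and $k-1$ copies of $x_j$. By Wick's formula, different degrees are orthogonal, and the block of $F$ in degree $k$ is $\mathrm{Id}+Q_k/k$. In particular $F-\mathrm{Id}$ is Hilbert–Schmidt.

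Let $\Pi_n$ project on $L_n^d$, and put $\chi(x)=\log(1+x)-x$. Passing to the limit from finite-dimensional subspaces gives
$$2D(L_n)=\sum_j\int i_jw_{L_n}+\operatorname{tr}\chi\bigl(\Pi_n(F-\mathrm{Id})\Pi_n\bigr).$$
By continuity in Hilbert–Schmidt norm, the last term converges to $\sum_k\operatorname{tr}\chi(Q_k/k)$. In the first term, the two end intervals contribute $O(a_n)$. For the rest we use the known expansion (see Berthet and Fort, 2020, Remark 2)
$$\int_{1/n}^{1-1/n}\frac{u(1-u)}{\phi(\Phi^{-1}(u))^2}\,du=\log\log n+\log2+\gamma+o(1),$$
where $\gamma$ is Euler's constant. The right side equals $\sum_{k\le2\log n}1/k+o(1)$, which gives the formula. □

### 5.2 Tail dependence

**Corollary 6.** *Every tame copula has $\Delta_n=O(\log n)$. If also $\liminf_{v\to0}\mathbb P(Z_1\le v,Z_2\le v)/v>0$, then $\Delta_n\asymp\log n$.*

*Proof.* Lemma 1 gives $2D(L_n)\le\sum_j\int i_jw_{L_n}=O(\log n)$.

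On $L_n\times\{0\}^{d-1}$, the compression of $F-\mathrm{Id}$ is positive and bounded, with trace $\int i_1w_{L_n}$. By monotonicity, $D(L_n)$ is therefore at least a constant times $\int_{1/n}^{1/2}u\,i_1(u)\,du$.

Let $g(u)=\mathbb P(Z_2\le v\mid Z_1=u)$. Then $|g'|\le\sqrt{i_1}$ and $\int_0^1g=v$. For some $\varepsilon\in(0,1)$ and all small $v$, we also have $\int_0^vg\ge\varepsilon v$. So $g\ge\varepsilon/2$ somewhere in $[\varepsilon v/2,v]$, and $g\le\varepsilon/4$ somewhere in $[v,5v/\varepsilon]$. By Cauchy–Schwarz,
$$\int_{\varepsilon v/2}^{5v/\varepsilon}u\,i_1(u)\,du\ge\frac{\varepsilon^2}{16\log(10/\varepsilon^2)} .$$
Sum over order $\log n$ disjoint intervals of this form, and apply Theorem 2. □

The constant can be computed for the Clayton family. Its density, for $\lambda>0$, is proportional to $\prod_jz_j^{-\lambda-1}\,(\sum_jz_j^{-\lambda}-d+1)^{-d-1/\lambda}$.

**Corollary 7.** *Put $a=1/\lambda$, $g(x)=|\Gamma(2+a/2+\mathrm ix)|^2/\Gamma(1+a)$ and $r(x)=(d+1+a)(x^2+a^2/4)$. For the Clayton copula,*
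$$\frac{\Delta_n}{\log n}\to\frac\lambda{4\pi}\int_{\mathbb R}\Bigl\{\log\Bigl(1+\frac{(d-1)(1+a-g)}{r}\Bigr)+(d-1)\log\Bigl(1+\frac{(d-1)(1+a)+g}{r}\Bigr)\Bigr\}\,dx .$$

*Proof.* Let $y_j=z_j^{-\lambda}/(\sum_lz_l^{-\lambda}-d+1)$, which lies in $(0,1]$. Then
$$z_js_j=(1+d\lambda)y_j-1-\lambda,\qquad z_l\partial_ly_j=\lambda y_j(y_l-\delta_{jl}).$$
All $\mathcal D$-derivatives of $\log c$ are thus bounded, and $c$ is tame. Let $\mathcal Th=H(u)/u$ be Hardy's operator, acting componentwise. By (12) and $\mathbb E[s_j\mid Z_j]=0$, the form of $F-\mathrm{Id}$ is $\mathcal Q(\mathcal Th)$, where
$$\mathcal Q(G)=\lambda(1+\lambda)\|G\|^2-\lambda(1+d\lambda)\int\Bigl(\sum_jy_jG_j(z_j)\Bigr)^2c\,dz .$$

Define $\mathcal Q_\infty$ on $L^2(0,\infty)^d$ by deleting $-d+1$ from both $c$ and $y$, and integrating over $(0,\infty)^d$. The modified $c$ has Lebesgue marginals. Given $z_j$, the modified $y$ is Dirichlet distributed, with parameter $1+a$ in place $j$ and $1$ elsewhere.

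On the cube, the modification multiplies $cy_jy_l$ by $1+O(\min_mz_m^\lambda)$. Given $z_j<1$, the modified mass outside the cube is $O(z_j^\lambda)$. For $G$ supported in $(0,1)$, it follows that
$$|\mathcal Q(G)-\mathcal Q_\infty(G)|\le C\|u^{\lambda/2}G\|^2 .$$

Let $\Pi_n'$ project on $L^2(1/n,1)^d$. We use four bounds on Hilbert–Schmidt norms, all read off from the kernel of $\mathcal T$.

- The operator $u^{\lambda/2}\mathcal T$ on $L^2(0,1)$ has finite norm.
- For $h$ supported in $(0,1)$, the part of $\mathcal Th$ on $(1,\infty)$ defines an operator of finite norm.
- The norm of $\mathcal T(\Pi_n-\Pi_n')$ is $O(1)$, since $\Pi_n'-\Pi_n$ differs from the projection on $L^2(1-1/n,1)^d$ by an operator of bounded rank.
- The norm of $\mathcal T\Pi_n'$ is $O(\sqrt{\log n})$.

Let $\mathcal K$ be the operator of the form $\mathcal Q_\infty(\mathcal Th)$. These bounds show that $\Pi_n(F-\mathrm{Id})\Pi_n-\Pi_n'\mathcal K\Pi_n'$ has trace norm $O(\sqrt{\log n})$.

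The operator $\mathcal K$ commutes with dilations, so it is a convolution in $\log u$. On $u^{-1/2+\mathrm i\lambda x}$, the operator $\mathcal T$ acts as multiplication by $(\frac12+\mathrm i\lambda x)^{-1}$. By the Dirichlet moments, the symbol of $\mathcal K$ at frequency $\lambda x$ has diagonal entries $(d-1)(1+a)/r(x)$ and off-diagonal entries $-g(x)/r(x)$. Its eigenvectors do not depend on $x$. Its eigenvalues are the two fractions in the statement, which are nonnegative because $g\le1+a$ by the log-convexity of $\Gamma$.

Lidskii's inequality now gives
$$2D(L_n)=\log\det(\mathrm{Id}+\Pi_n'\mathcal K\Pi_n')+O(\sqrt{\log n}).$$
For a convolution with bounded integrable symbol $k\ge0$, restricted to an interval of length $\ell$, Szegő's theorem states that this log-determinant is $\frac\ell{2\pi}\int\log(1+k)+o(\ell)$ (Grenander and Szegő, 1958). Apply it to each eigenvalue with $\ell=\log n$, and use Theorem 2. □

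## 6 Application to Random Permutations and Bayesian Inference

For $d=2$, reading the second coordinates in the order of the first gives a random permutation $\sigma_n$. Its entropy is the sampling entropy of Maga (2026), and equals $\log n!-I(R)$. When $J<\infty$, Theorem 1 sharpens the known relation $\mathcal H(\sigma_n)\sim n\log n$ to
$$\mathcal H(\sigma_n)=\log n!-n\int c\log c+\tfrac12\log\det F+o(1).$$
Corollary 5 gives the same precision for Gaussian samples.

Our second application concerns inference from the rank likelihood (Hoff, 2007). Let $\mu$ be any prior on copula densities. Compare its posterior given the ranks with the posterior of an observer who knows the marginals.

**Corollary 8.** *For every $n$,*
$$\mathbb E\,\mathrm{KL}\bigl(\mu(\cdot\mid\mathbf Z_1,\dots,\mathbf Z_n)\,\|\,\mu(\cdot\mid R)\bigr)\le\int\Delta_n\,d\mu\le\int J\,d\mu .$$

*Proof.* Let $\bar f=\int f\,d\mu$. By Bayes' formula, the log-ratio of the two posteriors is $\log(f/\mathbb E_0[f\mid R])-\log(\bar f/\mathbb E_0[\bar f\mid R])$. The first term has mean $\int\Delta_n\,d\mu$. The mean of the second is a divergence, hence nonnegative. □

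By data processing, the same bound holds for the posterior of any functional of the copula, including $I$ and $I_\alpha$.

## 7 Discussion and conclusion

The Shannon information lost by ranking is *(i)* bounded exactly when $J<\infty$, in which case it converges to a log-determinant, *(ii)* doubly logarithmic for Gaussian dependence, *(iii)* logarithmic for tame copulas with tail dependence, and *(iv)* polynomial for the worst Hölder densities. These results give the population identity behind REGO a finite-sample counterpart.

Theorem 4 shows that the identity has no such counterpart for $\alpha<1$. This does not prevent the estimation of $I_\alpha$ from ranks. It says that the Rényi information of the ranks themselves measures $I_\alpha^*$ instead.

Some questions remain. Under tail dependence, the error in Theorem 2 is $O(\log\log n)$, so we have not found a constant term. We have not treated Rényi orders above one. We also do not know whether $\Delta_n$ always increases with $n$.
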